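# A SHORT PROOF THAT THE MODULUS ALGORITHM SOLVES CONTRACTIVE LINEAR COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Kappel and Watson proved that $M$ is a P-matrix, and that van Bokhoven's modulus algorithm solves every linear complementarity problem with matrix $M$, provided that the Cayley transforms of $M$ and of all its principal pivot submatrices are contractions in diagonally weighted $p$-norms. This paper gives a shorter proof, which needs the contraction hypothesis for $M$ alone. Beyond elementary linear algebra it uses only the Contraction Mapping Theorem. The block algorithm is treated under the same hypothesis.

**Key Words:** linear complementarity problem, P-matrix, modulus algorithm, Cayley transform, Schur complement, contraction mapping.

## 1. INTRODUCTION.

Let $M\in R^{m\times m}$ and $q\in R^m$. A solution of the linear complementarity problem $(q,M)$ is a pair $x,y\in R^m$ with

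$$y=Mx+q,\qquad x\ge0,\quad y\ge0,\quad y^tx=0.$$

Applications and algorithms are described in [1,7]. Once it is known which member of each pair $x_i,y_i$ vanishes, only linear equations remain. The modulus algorithm of van Bokhoven [13] obtains this information one index at a time, by running a fixed point iteration for a prescribed number of steps and reading the sign of the largest component.

van Bokhoven treated symmetric positive definite matrices. Kappel and Watson [5] considered the following condition:

> (H) $I+M$ is invertible, and $\|\Gamma(I+M)^{-1}(I-M)\Gamma^{-1}\|_p<1$ for some positive definite diagonal matrix $\Gamma$ and some $p$, $1\le p\le\infty$.

Their main result [5, Theorem 3] assumes (H) for $M$ and for all its principal pivot submatrices. It concludes that $M$ is a P-matrix (all its principal minors are positive) and that the modulus algorithm solves $(q,M)$. Their Theorem 4 covers a block version. They derive the P-matrix property from the characterization of P-matrices by unique solvability [11]. They identify the sign by combining an a priori error estimate with lower bounds for the fixed point and for the iterates.

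Related work includes Murty's textbook account [7, Section 9.2], Schäfer's convergence results for subclasses of P-matrices [12], the extrapolated algorithms of Hadjidimos and Tzoumas for symmetric positive definite matrices [3], and the survey [6]. Closest to the present approach is the signed Gaussian elimination of Radons [8], studied further by Radons and Rump [9]. There a sign rule is paired with conditions that survive elimination, one of which is that the iteration matrix have $\infty$-norm below $1/2$. Rump [10] studies the connection between Cayley transforms and P-matrices.

This paper proves the conclusions of Kappel and Watson from (H) for $M$ alone. Two observations account for the simplification.

1. Condition (H) says that $\|x-y\|<\|x+y\|$ whenever $y=Mx$ and $x\ne0$. An index with $x_iy_i=0$ contributes equally to both sides, so it can be dropped. This shows that (H) passes to every reduced problem, and it also yields the P-matrix property without [11].
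2. An iteration started at zero has a known *relative* error. The sign rule then follows from one triangle inequality, with no estimate of the size of the solution.

The change of variables and the contraction argument in Lemma 1 are van Bokhoven's, and the weighted norms are those of [5]. The eigenvalue argument in Lemma 2 is classical [2], as is the practice of studying a pivot through the pairs $(x,Mx)$ [1].

## 2. NOTATION.

Absolute values and inequalities between vectors are taken componentwise. Subscripts $L$ and $i$ select components, rows, and columns. Arithmetic is exact.

A *weighted norm* is a norm $\|v\|=\|\Gamma v\|_p$, with $\Gamma$ and $p$ as in (H). Its induced matrix norm is $\|A\|=\|\Gamma A\Gamma^{-1}\|_p$. It restricts to subvectors by $\|v_L\|=\|\Gamma_{LL}v_L\|_p$. If $L$ contains all indices except $i$, then $\|v\|$ is the $p$-norm of the pair $(\|v_L\|,\ \Gamma_{ii}|v_i|)$, and so is nondecreasing in both entries.

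Since $|u|\le|v|$ implies $\|u\|\le\|v\|$, and $\Gamma_{ii}|v_i|\le\|v\|$, we have

$$c_1\|v\|\le\|v\|_\infty\le c_2\|v\|,\qquad c_1=\frac1{\|(1,\dots,1)^t\|},\quad c_2=\frac1{\min_i\Gamma_{ii}}.\tag{1}$$

When $I+M$ is invertible, put

$$D=(I+M)^{-1}(I-M),\qquad b=-(I+M)^{-1}q,\qquad\theta=\|D\|.$$

Call $M$ *contractive* in a weighted norm if

$$\|x-Mx\|<\|x+Mx\|\quad\text{for all }x\ne0.\tag{2}$$

This holds exactly when $I+M$ is invertible and $\theta<1$. Indeed, (2) excludes $x+Mx=0$ for $x\neq0$, the matrix $D$ maps $x+Mx$ to $x-Mx$, and the supremum defining $\|D\|$ is attained. Thus (H) says that $M$ is contractive in some weighted norm.

## 3. DERIVATION OF THE ITERATION AND THE REDUCED PROBLEMS.

The algorithms alternate between the iteration

$$z^{(0)}=0,\qquad z^{(n+1)}=D|z^{(n)}|+b\tag{3}$$

and the elimination of variables. This section gives one lemma for each. The Contraction Mapping Theorem [4] is used in the following form: if $f:R^m\to R^m$ satisfies $\|f(u)-f(v)\|\le\theta\|u-v\|$ for all $u,v$, with $\theta<1$, then $f$ has exactly one fixed point.

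**Lemma 1.** (van Bokhoven [13]; see also [5])

Let $M$ be contractive. Then $(q,M)$ has exactly one solution. It is $x=|z^*|+z^*$, $y=|z^*|-z^*$, where $z^*$ is the unique fixed point of $f(z)=D|z|+b$. Moreover

$$\|z^{(n)}-z^*\|\le\theta^n\|z^*\|\qquad(n\ge1).\tag{4}$$

Proof:

The nonnegative pairs with $y^tx=0$ are exactly the pairs $x=|z|+z$, $y=|z|-z$ with $z\in R^m$. For such a pair, $y=Mx+q$ reads $(I+M)z=(I-M)|z|-q$, that is, $z=f(z)$.

Since $\big||u|-|v|\big|\le|u-v|$, we have $\|f(u)-f(v)\|\le\theta\|u-v\|$. Hence $f$ has a unique fixed point $z^*$. Applying this inequality $n$ times, starting from $u=0$ and $v=z^*$, gives (4).

Q.E.D.

Now fix an index $i$, and let $L$ contain the other indices. Imposing $x_i=0$ or $y_i=0$ on the system $y=Mx+q$ leaves a system $y_L=\tilde Mx_L+\tilde q$, where

$$(\tilde q,\tilde M)=\begin{cases}(q_L,\ M_{LL})&\text{for }x_i=0,\\[4pt]\left(q_L-\dfrac{M_{Li}\,q_i}{M_{ii}},\ \ M_{LL}-\dfrac{M_{Li}M_{iL}}{M_{ii}}\right)&\text{for }y_i=0.\end{cases}\tag{5}$$

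The second case is a principal pivot and requires $M_{ii}\ne0$. In both cases, the $i$th equation determines the other member of the pair $x_i,y_i$ from $x_L$. This operation will be called *eliminating* the index $i$.

**Lemma 2.**

Let $M$ be contractive. Then $M$ is a P-matrix, and both matrices $\tilde M$ in (5) are defined and are contractive in the restricted norm.

Proof:

Let $\tilde M$ be either matrix, assuming for the moment that $M_{ii}\ne0$ in the second case. By (5) with $q=0$, every pair $x_L$, $y_L=\tilde Mx_L$ extends to a pair $x$, $y=Mx$ with $x_iy_i=0$. Then $|x_i-y_i|=|x_i+y_i|$, so

$$\|x_L-y_L\|\ge\|x_L+y_L\|\quad\text{implies}\quad\|x-y\|\ge\|x+y\|.$$

By (2), the latter inequality forces $x=0$. Hence $\tilde M$ is contractive.

Repeated use of the first case shows that every principal submatrix of $M$ is contractive. By (2), a real eigenvalue $\lambda$ of such a submatrix satisfies $|1-\lambda|<|1+\lambda|$, so $\lambda>0$. Its nonreal eigenvalues occur in conjugate pairs, so its determinant is positive. Thus $M$ is a P-matrix, and in particular $M_{ii}>0$.

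Q.E.D.

## 4. CORRECTNESS OF THE MODULUS AND BLOCK ALGORITHMS.

A cycle of the modulus algorithm acts on the current problem, again written $(q,M)$. It uses any weighted norm in which the current matrix is contractive, and the norm may change from cycle to cycle.

a) If the problem is empty, stop. If $b=0$, return $x=y=0$.

b) Compute $w=z^{(N)}$ by (3), where $N$ is a positive integer with

$$(1+c_2/c_1)\,\theta^N<1.\tag{6}$$

c) Choose $i$ with $|w_i|=\|w\|_\infty$. Eliminate $i$, imposing $y_i=0$ if $w_i>0$ and $x_i=0$ otherwise.

d) Solve the reduced problem by further cycles, and recover the pair $x_i,y_i$ from the $i$th equation.

The number of iterations prescribed in [5] is the least positive integer $N$ with

$$(1+c_2/c_1)\,\theta^N\le\frac{1-\theta}{1+\theta}.\tag{7}$$

Since (7) implies (6), the algorithm of [5] is a special case, and the following theorem contains [5, Theorem 3].

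**Theorem 1.**

Let $M$ satisfy (H). Then $M$ is a P-matrix, and for every $q\in R^m$ the modulus algorithm finds the unique solution of $(q,M)$ in at most $m$ cycles.

Proof:

Lemma 2 gives the P-matrix property, and Lemma 1 gives the unique solution $(x,y)$ and its fixed point $z^*$. We use induction on $m$, the empty problem being trivial. If $b=0$, then $z^*=0$ and step a) is correct. Otherwise $z^*\ne0$.

Put $e=w-z^*$, and suppose that the index chosen in c) has $w_iz_i^*\le0$. Then $|w_i|\le|e_i|$, and (1) gives

$$c_1\|w\|\le\|w\|_\infty=|w_i|\le|e_i|\le c_2\|e\|.$$

By (4) and (6),

$$\|z^*\|\le\|w\|+\|e\|\le(1+c_2/c_1)\,\theta^N\|z^*\|<\|z^*\|,$$

a contradiction. Hence $w_iz_i^*>0$, and the variable set to zero in c) is zero in the solution.

It follows that $(x_L,y_L)$ solves the reduced problem. By Lemma 2, the reduced matrix is defined and satisfies (H). By induction, $(x_L,y_L)$ is the only solution of that problem and is found in at most $m-1$ further cycles. Step d) then recovers $x_i$ and $y_i$.

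Q.E.D.

This completes the proof of the main theorem. The remaining results concern special cases and variants.

If $x^tMx>0$ for all $x\ne0$, then (2) holds with $\Gamma=I$ and $p=2$, because

$$\|x+Mx\|_2^2-\|x-Mx\|_2^2=4x^tMx.$$

So Theorem 1 includes van Bokhoven's result, and symmetry is not needed. If $\Gamma=I$, $p=\infty$, and $\theta<1/2$, then (6) allows $N=1$. In that case $w=b$, and step c) is the sign rule of Radons [8]; see [9, Theorem 3.1(1)].

**Corollary 1.**

Let $M$ be contractive, let $N$ satisfy (6) for $M$, and use the restricted norm in every later cycle. Then the same $N$ satisfies (6) in every cycle, so $mN$ iterations suffice in all.

Proof:

For $\theta<t\le1$, inequality (2) remains true with its right side multiplied by $t$. Since $|x_i-y_i|\ge t|x_i+y_i|$ when $x_iy_i=0$, the first paragraph of the proof of Lemma 2 applies with this factor. It gives $\|\tilde D\|<t$ for the Cayley transform $\tilde D$ of $\tilde M$. Hence $\|\tilde D\|\le\theta$. By (1), restricting the norm does not increase $c_2/c_1$.

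Q.E.D.

The block algorithm of [5] takes $N$ satisfying (7) and forms the test value

$$T=c_1\left(\frac1{1+\theta}-\frac{\theta^N}{1-\theta}\right)\|b\|.$$

In step c) it eliminates, one after another, all indices with $|w_i|\ge T$, each according to the sign of $w_i$. Because $T$ is defined in terms of $b$, its verification needs the two bounds on $\|z^*\|$ used in [5]. Both follow from (4).

**Theorem 2.**

Let $M$ satisfy (H). Then for every $q\in R^m$ the block algorithm finds the unique solution of $(q,M)$ in at most $m$ cycles.

Proof:

Taking $n=1$ in (4) gives $\|b-z^*\|\le\theta\|z^*\|$, and therefore

$$\frac{\|b\|}{1+\theta}\le\|z^*\|\le\frac{\|b\|}{1-\theta}.$$

Thus $e=w-z^*$ satisfies $\|e\|\le E$, where $E=\theta^N\|b\|/(1-\theta)$. Inequality (7) gives $c_2E\le T$, so

$$\|e\|_\infty\le c_2E\le T\le c_1(\|z^*\|-\|e\|)\le c_1\|w\|\le\|w\|_\infty.$$

At least one index therefore passes the test, and every index that passes has $|e_i|\le|w_i|$. For such an index, $w_i>0$ implies $z_i^*\ge0$ and hence $y_i=0$, while $w_i\le0$ implies $z_i^*\le0$ and hence $x_i=0$.

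All the eliminations thus agree with the solution. By Lemma 2, each can be carried out and preserves (H). Induction finishes the proof as in Theorem 1.

Q.E.D.

## 5. CONCLUSIONS.

Written in the form (2), the contraction hypothesis passes directly to the reduced problems and implies the P-matrix property. It therefore needs to be assumed for only one matrix, and the characterization of P-matrices by unique solvability is not required. Measuring the error relative to the solution reduces the sign rule to a triangle inequality. It also shows that the modulus algorithm does not need the factor $(1-\theta)/(1+\theta)$ in (7).

As in [5], running the algorithms with these guarantees requires a suitable weighted norm to be known. The iteration counts grow as $\theta$ approaches one, and no polynomial time bound is claimed.
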